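# Root-n consistent density estimators of convolutions without smoothness on compact groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the known root-n consistent estimators of the convolution of a density with itself need some smoothness of the density or of the convolution. We show that this need depends on the underlying group. On a compact connected semisimple Lie group, such as the rotation group, a single estimator is root-n consistent and asymptotically Gaussian in $L_2$ for every square-integrable density. On a compact metrizable group, root-n consistency in $L_1$ for all densities below a given bound $M\ge2$ is possible if and only if the number of irreducible representations of dimension $d$ grows at most exponentially in $d$. For these bounded densities we determine the minimax rate on every such group.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with a common density $f$ on a group $G$. We want to estimate the density of the product $X_1X_2$,
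$$g(x)=f*f(x)=\int f(y)f(y^{-1}x)\,dy,\quad x\in G.$$

For $G=\mathbb R$, Frees (1994) and Saavedra and Cao (2000) obtained pointwise root-n rates with kernel-type estimators. Schick and Wefelmeyer (2007) proved weak convergence in weighted $L_1$-norms. They assume weighted integrability of $f$ and $f^2$, and a Hölder condition on $g$ with exponent larger than $1/2$. Functional limit theorems in other norms are in Giné and Mason (2007) and Nickl (2009). In all this work the bias is controlled by smoothness. Smoothness also governs the rates for the inverse problems on compact Lie groups studied by Kim (1998) and Said, Lageman, Le Bihan and Manton (2010).

Convolution, translation and $L_1$-norms make sense on other groups as well. We ask whether the need for smoothness comes from the estimation problem or from the real line. *On which groups can the smoothness assumption be dropped altogether?* We answer this for compact groups. There a continuous positive weight gives a norm equivalent to the $L_1$-norm, so weights can be omitted. Noncompact nonabelian groups are not treated.

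From now on $G$ is a compact metrizable group with more than one element. Densities and norms $\|\cdot\|_p$ refer to the Haar probability measure. The letter $\pi$ runs through the irreducible unitary representations of $G$, one from each equivalence class. We write $d_\pi$ for the dimension of $\pi$, and $N_d\in\{0,1,\dots,\infty\}$ for the number of $\pi$ with $d_\pi=d$.

For a matrix $B$, let $[B]_\tau$ be the matrix obtained by replacing each singular value $s$ of $B$ by $\min(s,\tau)$. On a semisimple Lie group our estimator is
$$\hat g(x)=\sum_{d_\pi\le n}d_\pi\operatorname{Re}\operatorname{tr}\Big\{\big(\bar Y_\pi^2-[\bar Y_\pi]_{3/\sqrt n}^2\big)\pi(x)^*\Big\},\qquad \bar Y_\pi=\frac1n\sum_{j=1}^n\pi(X_j).\tag{1.1}$$
It has no parameter that depends on $f$. For $f\in L_2$, let $\mathbb G_f$ be the centered Gaussian element of $L_2$ with the covariance of $f(X_1^{-1}\,\cdot)+f(\cdot\,X_1^{-1})$. This is the noncommutative form of the covariance of $2f(\cdot-X_1)$ that appears on the line.

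**THEOREM 1.** *Let $G$ be a compact connected semisimple Lie group, and define $\hat g$ by (1.1). For every square-integrable density $f$, the process $\sqrt n(\hat g-g)$ converges in distribution in $L_2$, and hence in $L_1$, to $\mathbb G_f$. Moreover, $nE\|\hat g-g\|_2^2$ is bounded uniformly in $n$ and in $f$ with $\|f\|_2\le R$, for each $R$.*

Thus the density of the product of two independent random rotations of $\mathbb R^3$ can be estimated at the parametric rate under square-integrability alone. For $f$ itself no rate can be guaranteed, even for bounded densities; see Devroye (1983).

The next theorem identifies the relevant property of the group. Let $\mathcal F_M$ be the set of densities bounded by $M$.

**THEOREM 2.** *For a compact metrizable group $G$ the following are equivalent.*

1. *There is a constant $a$ such that $N_d\le e^{ad}$ for all $d$.*
2. *There are estimators $\tilde g_n$ such that $\|\tilde g_n-g\|_1=O_p(n^{-1/2})$ for each continuous $f$ in $\mathcal F_2$.*
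3. *For every $M$ there are estimators $\tilde g_n$ such that $\sqrt n(\tilde g_n-g)$ converges in distribution in $L_2$ to $\mathbb G_f$ for each $f$ in $\mathcal F_M$.*

*A compact connected Lie group has these properties if and only if it is semisimple.*

No uniformity in $f$ is required in (2). We derive Theorem 2 from Theorem 4 below, which gives the minimax rate over $\mathcal F_M$ on every compact metrizable group.

Unlike smoothness, square-integrability cannot be weakened to integrability of a lower power.

**THEOREM 3.** *Let $G$ be a compact connected semisimple Lie group, $1<p<2$ and $R>1$. Then the minimax $L_1$-risk for estimating $g$ over the densities with $\|f\|_p\le R$ is of exact order $n^{-(1-1/p)}$.*

We are not aware of earlier results of this type, but several ingredients are known.

- Convolution damps representations of high dimension. This is the quasirandomness principle of Gowers (2008); Gowers and Long (2020) use it on $SO(3)$. It does not by itself give Theorem 1. For the Frees-type U-statistic on $SO(3)$, truncated at dimension $D$, it bounds the squared bias by a multiple of $1/D$, while the degenerate term has second moment of order $D^3/n^2$. These bounds balance at the rate $n^{-1/4}$.
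- Thresholding of singular values is familiar from matrix estimation; see Koltchinskii, Lounici and Tsybakov (2011).
- We bound $\bar Y_\pi-E\bar Y_\pi$ without logarithmic loss by an inequality of Brailovskaya and van Handel (2024), who apply it in a similar way to random Cayley graphs. On general groups we use instead a median-of-means construction as in Lugosi and Mendelson (2019).
- A growth condition like (1) of Theorem 2 occurs in the work of Meshulam and Wigderson (2004) on expanders in group algebras.

Section 2 proves Theorem 1, states the general minimax theorem and deduces Theorem 2. The operator norm bounds used there are derived in Section 3, and the lower bound in Section 4. Section 5 contains the proof of Theorem 3.

## 2. The main result

We write $\|B\|$ for the operator norm and $|B|$ for the Hilbert–Schmidt norm of a matrix. Constants $c$ and $C$ are positive and may change from line to line. Estimators may be randomized. For the representation theory that we use, see Folland (1995) and Bröcker and tom Dieck (1985).

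Set $\pi(h)=\int h(x)\pi(x)\,dx$. Then $\pi(h_1*h_2)=\pi(h_1)\pi(h_2)$, and the formulas of Plancherel and Schur read
$$\|h\|_2^2=\sum_\pi d_\pi|\pi(h)|^2,\qquad \int|\operatorname{tr}(B\pi(x))|^2\,dx=|B|^2/d_\pi.\tag{2.1}$$
With $A_\pi=\pi(f)$ we have $\pi(g)=A_\pi^2$. Since $d_\pi|A_\pi|^2\le\|f\|_2^2$,
$$|A_\pi^2|^2\le\|f\|_2^2\,|A_\pi|^2/d_\pi.\tag{2.2}$$

The linear term of our estimators will be
$$\mathbb H_n(x)=\frac1n\sum_{j=1}^n\big(f(X_j^{-1}x)+f(xX_j^{-1})-2g(x)\big).$$
With $\bar Z_\pi=\bar Y_\pi-A_\pi$, unitarity of $\pi$ gives
$$\pi(\mathbb H_n)=\bar Z_\pi A_\pi+A_\pi\bar Z_\pi,\qquad E|\pi(\mathbb H_n)|^2\le4|A_\pi|^2/n.\tag{2.3}$$
For $f\in L_2$ we therefore have $nE\|\mathbb H_n\|_2^2\le4\|f\|_2^2$. By the central limit theorem in Hilbert space, $\sqrt n\,\mathbb H_n$ converges in distribution to $\mathbb G_f$.

The estimators below are real parts of functions with finitely many nonzero Fourier coefficients. Taking the real part does not increase the distance to a real function, so we ignore this step. The coefficients have the form $Y^2-[Y]_\tau^2$, and the following lemma linearizes them.

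**LEMMA 1.** *Let $A$ and $Z$ be $d\times d$ matrices, $Y=A+Z$ and $\tau>0$. Then*
$$Y^2-[Y]_\tau^2=A^2+AZ+ZA+\Delta$$
*with*
$$|\Delta|^2\le4\tau^2\min(|A|^2,d\tau^2)+4d\|Z\|^4\mathbf 1(\|Z\|>\tau).$$

PROOF. We have $\Delta=Z^2-[Y]_\tau^2$, so $|\Delta|\le\sqrt d\,(\|Z\|^2+\tau^2)$. It remains to show that $|\Delta|\le2\tau|A|$ if $\|Z\|\le\tau$.

The map $B\mapsto[B]_\tau$ is the Hilbert–Schmidt projection onto the convex set $\{B:\|B\|\le\tau\}$. It is therefore a contraction, and it fixes $Z$. Hence $|Z-[Y]_\tau|\le|A|$. Now use $\Delta=Z(Z-[Y]_\tau)+(Z-[Y]_\tau)[Y]_\tau$. □

A compact connected semisimple Lie group of rank $r$ satisfies
$$N_d\le d^{\,r}.\tag{2.4}$$
Indeed, by Weyl's dimension formula, the representation whose highest weight has coordinates $a_1,\dots,a_r\ge0$ in the basis of fundamental weights has dimension at least $\prod_i(a_i+1)$.

PROOF OF THEOREM 1. Let $\|f\|_2\le R$, and set
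$$\beta_\pi=E\big[\|\bar Z_\pi\|^4\mathbf 1(\|\bar Z_\pi\|>3/\sqrt n)\big].\tag{2.5}$$
Apply Lemma 1 if $d_\pi\le n$, and (2.2) and (2.3) if $d_\pi>n$. This gives
$$nE\|\hat g-g-\mathbb H_n\|_2^2\le36\sum_\pi d_\pi\min\Big(|A_\pi|^2,\frac{9d_\pi}n\Big)+4n\sum_{d_\pi\le n}d_\pi^2\beta_\pi+(2R^2+8)\sum_{d_\pi>n}d_\pi|A_\pi|^2.$$
The middle term is at most $C/n$ by Lemma 2 below, with $C$ depending only on $G$ and $R$. The other two terms are bounded in terms of $R$ by (2.1), and they tend to zero by dominated convergence. Both assertions now follow from the properties of $\mathbb H_n$. □

We turn to general groups. Define
$$\ell_d=\log\Big(1+\frac{N_d}n\Big),\qquad \rho_n^2=\frac1n+\sup_{d\ge1}\frac1d\min\Big(1,\frac{\ell_d}n\Big).$$

**THEOREM 4.** *Let $G$ be a compact metrizable group with more than one element, and let $M\ge2$.*

1. *There is an estimator $\tilde g$, depending on $M$, such that $E\|\tilde g-g\|_2^2\le CM^2\rho_n^2$ for all $f$ in $\mathcal F_M$. The constant $C$ is absolute.*
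2. *There is a constant $c$, depending only on $G$, such that for every $n$ and every estimator $\tilde g$ some continuous $f$ in $\mathcal F_2$ satisfies $P_f(\|\tilde g-g\|_1\ge c\rho_n)\ge c$.*

*Hence $\rho_n$ is the minimax rate over $\mathcal F_M$, both in $L_1$ and in $L_2$.*

PROOF. Part (2) is proved in Section 4. For part (1), set $k_d=5d+\lceil2\ell_d\rceil$, and let $\Pi$ be the finite set of $\pi$ with $k_{d_\pi}\le n$. For $\pi\in\Pi$, take $Y_\pi$ and $\tau_\pi$ from Lemma 3 below with $k=k_{d_\pi}$. Let $\tilde g$ have Fourier coefficients $Y_\pi^2-[Y_\pi]_{\tau_\pi}^2$ on $\Pi$ and zero elsewhere.

Let $\pi\in\Pi$ and $d=d_\pi$. Lemmas 1 and 3 give
$$d\,E|\pi(\tilde g-g)|^2\le24\tau_\pi^2\,d|A_\pi|^2+40d^2\tau_\pi^4e^{-k_d}.\tag{2.6}$$
Since $\ell_d\le n$, we have $\tau_\pi^2=CMk_d/(nd)\le CM\rho_n^2$. The last term of (2.6) is at most $CM^2n^{-2}e^{-k_d/2}$. Since $k_d/2\ge d+\ell_d$ and $N_de^{-\ell_d}\le n$, its sum over all $\pi$ of dimension $d$ is at most $CM^2n^{-1}e^{-d}$.

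If $\pi\notin\Pi$, then $d>n/12$ or $\ell_d>n/4$. In both cases $1/d\le12\rho_n^2$. Combining these bounds with (2.2) and $\|f\|_2^2\le M$, we obtain for every $D\ge0$ that
$$\sum_{d_\pi>D}d_\pi E|\pi(\tilde g-g)|^2\le CM\rho_n^2\sum_{d_\pi>D}d_\pi|A_\pi|^2+\frac{CM^2}n\sum_{d>D}e^{-d}.\tag{2.7}$$
The choice $D=0$ yields part (1). □

PROOF OF THEOREM 2. We first show that (1) is equivalent to $\rho_n=O(n^{-1/2})$. Under (1) we have $\ell_d\le Cd$, so $n\rho_n^2$ is bounded. Conversely, suppose $n\rho_n^2\le a$ for all $n$. Given $d$, take $n=\lfloor ad\rfloor+1$. Then $\min(n,\ell_d)\le ad<n$. Hence $\ell_d\le ad$ and $N_d\le ne^{ad}\le e^{2ad}$.

*(1) implies (3).* We may assume $M\ge2$. Choose $D_n\to\infty$ so slowly that $\sum_{d\le D_n}d^3N_d=o(n)$. Modify the estimator of Theorem 4 by using the coefficient $\bar Y_\pi^2$ whenever $d_\pi\le D_n$. For these $\pi$ we have $\pi(\tilde g-g-\mathbb H_n)=\bar Z_\pi^2$, and $d_\pi E|\bar Z_\pi^2|^2\le Cd_\pi^3/n^2$ by (3.1) below. For the remaining $\pi$ we use (2.7) with $D=D_n$, together with (2.3). It follows that $nE\|\tilde g-g-\mathbb H_n\|_2^2\to0$.

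Clearly (3) implies (2).

*(2) implies (1).* Let $\mathcal C$ be the set of continuous densities in $\mathcal F_2$. It is convex, and complete in the supremum norm. With $c$ from Theorem 4, set
$$\mathcal C_j=\big\{f\in\mathcal C:\ P_f(\sqrt n\|\tilde g_n-f*f\|_1>j)\le c/2\ \text{ for all }n\ge j\big\}.$$
These sets cover $\mathcal C$ by (2), and they are closed by Fatou's lemma. By Baire's theorem, one of them has an interior point $f_0$ relative to $\mathcal C$. Hence there are $j$ and $\eta\in(0,1)$ such that $(1-\eta)f_0+\eta f\in\mathcal C_j$ for all $f\in\mathcal C$.

Given a sample from $f\in\mathcal C$, replace each observation independently, with probability $1-\eta$, by a draw from $f_0$. Apply $\tilde g_n$ to the new sample. From the original sample compute
$$T_n=\frac1n\sum_{i=1}^n\big(f_0(X_i^{-1}\,\cdot)+f_0(\cdot\,X_i^{-1})\big).$$
This estimates $f*f_0+f_0*f$ with mean squared $L_2$-error at most $8/n$. Therefore
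$$\eta^{-2}\big(\tilde g_n-(1-\eta)^2f_0*f_0-\eta(1-\eta)T_n\big)$$
is an estimator of $f*f$ whose $L_1$-error exceeds $C/\sqrt n$ with probability less than $c$. This holds for some $C$, all $n\ge j$ and all $f\in\mathcal C$. Part (2) of Theorem 4 now gives $\rho_n=O(n^{-1/2})$.

Finally, a semisimple group satisfies (1) by (2.4). Any other compact connected Lie group has the circle as a quotient, so $N_1=\infty$. □

REMARK 1. A density on $[0,1)$ is also a density on the circle. Reduction modulo one preserves convolutions and does not increase $L_1$-distances. So by Theorem 2, no estimator on the real line is root-n consistent in $L_1$ for all densities on $[0,1)$ bounded by $2$. The integrability assumptions of Schick and Wefelmeyer (2007) therefore cannot suffice on their own, whichever estimator is used.

REMARK 2. Part (1) of Theorem 4 is uniform in the group. For the symmetric groups $S_m$, the sums $\sum_\pi1/d_\pi$ are bounded in $m$; see Liebeck and Shalev (2004, Theorem 1.1). Hence $N_d\le Cd$. If the density of a random permutation is bounded by $M$, then $CM^2/\varepsilon^2$ observations suffice to estimate the law of the product of two independent copies with expected total variation error $\varepsilon$, however large $m$ is.

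## 3. Estimation of Fourier matrices in operator norm

We need two inequalities for a sum $S$ of independent centered $d\times d$ random matrices with operator norms at most $r$. Suppose that $\|ESS^*\|$ and $\|ES^*S\|$ are at most $\sigma^2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that
$$P(\|S\|\ge t)\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+rt/3}\Big),\quad t>0.$$
The second inequality is the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2). We apply it to the self-adjoint dilation of $S$, and bound the norm of the associated free model by $2\sigma$.

**THEOREM 5** (Brailovskaya and van Handel). *Suppose in addition that $E|\operatorname{tr}(BS)|^2\le v^2|B|^2$ for all $B$. There is an absolute constant $C$ such that, for every $t>0$, with probability at least $1-4de^{-t}$,*
$$\|S\|\le2\sigma+C\big((v\sigma)^{1/2}(\log2d)^{3/4}+vt^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big).$$

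Since $|\pi(x)|^2=d_\pi$, the Marcinkiewicz–Zygmund inequality in Hilbert space gives
$$E|\bar Z_\pi|^4\le Cd_\pi^2/n^2,\qquad E|\bar Z_\pi|^8\le Cd_\pi^4/n^4.\tag{3.1}$$

**LEMMA 2.** *Let $G$ be a compact connected semisimple Lie group, $p>1$, $b\ge1$ and $\|f\|_p\le R$. Then the numbers (2.5) satisfy*
$$\sum_{d_\pi\le n^b}d_\pi^2\beta_\pi\le Cn^{-2},$$
*where $C$ depends only on $G$, $p$, $b$ and $R$.*

PROOF. Let $d=d_\pi\le n^b$. Write $\sqrt n\,\bar Z_\pi=S'+S''$, where $S'$ and $S''$ are the centered sums of
$$n^{-1/2}\pi(X_j)\mathbf 1(f(X_j)\le\sqrt d)\quad\text{and}\quad n^{-1/2}\pi(X_j)\mathbf 1(f(X_j)>\sqrt d).$$
For both sums we can take $r=2d^{-1/(2b)}$.

For $S'$, unitarity allows $\sigma=1$. By (2.1),
$$E|\operatorname{tr}(BS')|^2\le\sqrt d\int|\operatorname{tr}(B\pi(x))|^2\,dx=d^{-1/2}|B|^2,$$
so we can take $v=d^{-1/4}$. Theorem 5 with $t=d^\kappa$ and a small $\kappa>0$ shows that $P(\|S'\|>5/2)\le4d\exp(-d^\kappa)$ for all large $d$.

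For $S''$ we can take $\sigma^2=R^pd^{-(p-1)/2}$, which bounds $P(f(X_1)>\sqrt d)$. After decreasing $\kappa$ if necessary, the Bernstein inequality gives $P(\|S''\|>1/2)\le2d\exp(-d^\kappa)$ for all large $d$.

Thus $P(\sqrt n\|\bar Z_\pi\|>3)\le Cd\exp(-d^\kappa)$ for all $d\le n^b$. The Cauchy–Schwarz inequality and (3.1) yield $\beta_\pi\le Cn^{-2}d^{5/2}\exp(-d^\kappa/2)$. Now sum over $\pi$, using (2.4). □

On a general group there may be too many representations for these tail bounds. We then replace sample means by medians of means.

**LEMMA 3.** *Let $\pi$ have dimension $d$, and let $k$ be an integer with $5d\le k\le n$. There is an estimator $Y$ of $A_\pi$ such that, for all $f\in\mathcal F_M$, the error $Z=Y-A_\pi$ satisfies*
$$E\|Z\|^2\le2\tau^2,\qquad E\big[\|Z\|^4\mathbf 1(\|Z\|>\tau)\big]\le5\tau^4e^{-k}.$$
*Here $\tau^2=c_1Mk/(nd)$ with an absolute constant $c_1$.*

PROOF. Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb C^d$ with at most $9^{2d}$ points. Then $\|B\|\le2\max_{u,w\in\mathcal N}|\operatorname{Re}\langle Bu,w\rangle|$ for all $B$.

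Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. For $u,w\in\mathcal N$, let $m(u,w)$ be the median of the $k$ block averages of $\operatorname{Re}\langle\pi(X_j)u,w\rangle$. Let $Y$ minimize
$$\max_{u,w\in\mathcal N}|\operatorname{Re}\langle Yu,w\rangle-m(u,w)|,$$
choosing the minimizer of least Hilbert–Schmidt norm.

By (2.1), each block average has variance at most $s^2=2Mk/(nd)$. Let $\lambda\ge1$. The median differs from $\operatorname{Re}\langle A_\pi u,w\rangle$ by more than $\lambda s$ only if at least $k/2$ of the block averages do. By Chebyshev's inequality and independence, this has probability at most $(2/\lambda)^k$. If it happens for no pair $u,w$, then $\|Z\|\le4\lambda s$. Since $k\ge d$,
$$P(\|Z\|>4\lambda s)\le(2\cdot9^4/\lambda)^k.$$
With $\tau=8e\,9^4s$ this gives $P(\|Z\|>t\tau)\le(et)^{-k}$ for $t\ge1$. Integration gives both bounds, because $k\ge5$. □

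## 4. Lower bounds

In this section we prove part (2) of Theorem 4. We hide Gaussian perturbations of low rank in unknown representations, and make them bounded by applying a sine. Except in the last proof, all constants are absolute.

Let $\mathcal E_\pi$ be the span of the matrix entries of $\pi$ and of its conjugate $\bar\pi$. This space is closed under convolution and under $h\mapsto h(\cdot^{-1})$. If $\pi'$ is equivalent to neither $\pi$ nor $\bar\pi$, then $\mathcal E_\pi$ and $\mathcal E_{\pi'}$ are orthogonal, and convolutions between them vanish.

Fix a nontrivial $\pi$ of dimension $d$. Let $u$ be uniform on the unit sphere of $\mathbb C^d=\mathbb R^{2d}$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^{2d}$. Define
$$V(x)=\operatorname{Re}\langle\pi(x)u,\xi\rangle,\qquad U(x)=\tfrac12\big(V(x)+V(x^{-1})\big).\tag{4.1}$$
Then $U$ belongs to $\mathcal E_\pi$ and has integral zero.

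**LEMMA 4.** *Given $u$, the process $U$ is centered Gaussian with variances at most one, and its covariance $\Gamma$ satisfies $\iint\Gamma^2\le1/d$. Moreover, $Q=U*U$ satisfies*
$$E\|Q\|_2^2\ge\frac1{64d},\qquad E\|Q\|_4^4\le\frac C{d^2}.$$

PROOF. Given $u$, the covariance of $V$ is $\gamma(y^{-1}x)$ with $\gamma(x)=\operatorname{Re}\langle\pi(x)u,u\rangle$. So $\Gamma$ is an average of four functions whose $L_2(G\times G)$-norms equal $\|\gamma\|_2\le d^{-1/2}$. Also $\Gamma(x,x)=(1+\gamma(x^2))/2\le1$.

We have $\int\pi(x^2)\,dx=(\iota/d)I$, where $\iota\in\{-1,0,1\}$ is the Frobenius–Schur indicator, and $\iota=-1$ only for even $d$. Hence $1/4\le E\|U\|_2^2\le1$.

Convolution with $U$ is the integral operator with the real symmetric kernel $U(xy^{-1})$. Its rank is at most $4d$, because $V(xy^{-1})=\operatorname{Re}\langle\pi(y^{-1})u,\pi(x^{-1})\xi\rangle$ is an inner product in $\mathbb R^{2d}$. In terms of its eigenvalues $\lambda_i$,
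$$\|Q\|_2^2=\sum\lambda_i^4\ge\frac1{4d}\Big(\sum\lambda_i^2\Big)^2=\frac{\|U\|_2^4}{4d}.$$
This gives the lower bound on $E\|Q\|_2^2$.

For the fourth moment, let $q$ be a quadratic form on $\mathbb R^{2d}$ with $|q(z)|\le a|z|^2$. Diagonalization shows that $E(q(\xi)-Eq(\xi))^4\le Ca^4d^2$. Apply this to the trace-free part of $q$, and use that the length and the direction of $\xi$ are independent. This gives $E(q(u)-Eq(u))^4\le Ca^4d^{-2}$.

Now $Q(x)$ is a quadratic form in each of $u$ and $\xi$, and
$$|Q(x)|\le\|U\|_2^2\le|u|^2|\xi|^2/d.$$
We apply the first bound to $Q(x)$ given $u$, with $a=1/d$. We apply the second to $E[Q(x)\mid u]$, with $a=2$. With $m=EQ$ we obtain $E(Q(x)-m(x))^4\le Cd^{-2}$ for every $x$.

The law of $(u,\xi)$ is invariant under $\pi(G)$, so $m$ is a class function in $\mathcal E_\pi$. Thus $\pi'(m)=a_{\pi'}I$, where $a_{\pi'}=0$ unless $\pi'$ is equivalent to $\pi$ or $\bar\pi$. In these cases
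$$d^2|a_{\pi'}|\le d\,E|\pi'(U)|^2\le1.$$
Hence $\|m\|_2^2\le2d^{-2}$. Since $|m|\le1$, also $\|m\|_4^4\le2d^{-2}$. □

The sine spreads a function over many representations. The next lemma shows that this has little effect on the convolution.

**LEMMA 5.** *Let $U$ be a continuous centered Gaussian process on $G$ with variances at most one and covariance $\Gamma$. Let $s(z)=\sin(\varepsilon z)/\varepsilon$ with $0<\varepsilon\le1$. Then*
$$E\|s(U)*s(U)-U*U\|_2^2\le C\varepsilon^4\iint\Gamma^2.$$

PROOF. Set
$$\Psi(z)=\big(s(z_1)s(z_2)-z_1z_2\big)\big(s(z_3)s(z_4)-z_3z_4\big).$$
This function is odd in each variable. The derivatives of $s(z)-z$ of orders $0$ to $4$ are bounded by $\varepsilon^2(1+|z|)^3$. So the partial derivatives of $\Psi$ up to order four are bounded by $C\varepsilon^4(1+|z|)^8$.

Let $W$ be a centered Gaussian vector in $\mathbb R^4$ with covariances $\gamma_{ij}$, where $\gamma_{ii}\le1$. For $0\le t\le1$, let $W_t$ be centered Gaussian with the same variances and with off-diagonal covariances $t\gamma_{ij}$. Put $\phi(t)=E\Psi(W_t)$. Gaussian integration by parts gives
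$$\phi'(t)=E\mathcal D\Psi(W_t),\qquad\phi''(t)=E\mathcal D^2\Psi(W_t),\qquad\mathcal D=\sum_{i<j}\gamma_{ij}\partial_i\partial_j.$$
The coordinates of $W_0$ are independent and symmetric. Each of $\Psi$ and $\partial_i\partial_j\Psi$ is odd in some variable. Hence $\phi(0)=\phi'(0)=0$, and Taylor's formula gives
$$|E\Psi(W)|\le C\varepsilon^4\sum_{i<j}\gamma_{ij}^2.$$

The expectation in the lemma is the integral of $E\Psi(W)$ over $(x,y,y')$, where $W$ lists the values of $U$ at the four points
$$y,\quad y^{-1}x,\quad y',\quad y'^{-1}x.\tag{4.2}$$
If $x,y,y'$ are independent and uniform on $G$, these points are uniform and pairwise independent. So each $\gamma_{ij}^2$ integrates to $\iint\Gamma^2$. □

**LEMMA 6.** *There are absolute constants $c$ and $\ell_*\ge4$ with the following property. If $\ell_d\ge\ell_*$, then for every estimator $\tilde g$ some continuous $f\in\mathcal F_2$ satisfies*
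$$P_f\Big(\|\tilde g-g\|_1^2\ge\frac cd\min\Big(1,\frac{\ell_d}n\Big)\Big)\ge c.$$

PROOF. Let $L=\lfloor N_d/(3n)\rfloor$ if $N_d$ is finite, and $L=\lceil e^{n+\ell_*}\rceil$ otherwise. Put $K=\lceil n/\log L\rceil$ and $\delta=(Kd)^{-1/2}$. Then
$$\log L\ge\frac{\ell_*}2,\qquad K\le n,\qquad\delta^2\ge\frac1{4d}\min\Big(1,\frac{\ell_d}n\Big).$$
We can choose $K$ disjoint lists of $L$ nontrivial representations of dimension $d$, such that no two of these $KL$ representations are equivalent or conjugate.

*The prior.* Independently for $k=1,\dots,K$, draw $\pi_k$ uniformly from the $k$-th list, and construct $U_k$ from $\pi_k$ and $(u_k,\xi_k)$ as in (4.1). Let $\theta$ collect all these variables. For a small $\varepsilon>0$, set
$$U=K^{-1/2}\sum_{k=1}^KU_k,\qquad h=\sin(\varepsilon U),\qquad f_\theta=1+\frac12\Big(h-\int h\Big).$$
Then $f_\theta$ is a continuous density bounded by $2$. Convolutions of different $U_k$ vanish, so
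$$S:=U*U=K^{-1}\sum_kQ_k,\qquad Q_k=U_k*U_k.$$

Given the $\pi_k$ and $u_k$, the process $U$ is Gaussian with variances at most one. The covariances of the $U_k$ are orthogonal in $L_2(G\times G)$. By Lemma 4, the covariance of $U$ therefore has squared norm at most $\delta^2$. Now $f_\theta*f_\theta-1$ is one quarter of $h*h-\int h*h$. Also $\int S=0$, and centering does not increase $L_2$-norms. So Lemma 5 gives
$$g_\theta=f_\theta*f_\theta=1+\frac{\varepsilon^2}4(S+T),\qquad E\|T\|_2^2\le C\varepsilon^4\delta^2.\tag{4.3}$$

*The information in the sample.* Let $X=(X_1,\dots,X_n)$ be drawn from $f_\theta$. Let $\theta'$ be a draw from the posterior distribution, independent of $\theta$ and $\tilde g$ given $X$. Primes will denote quantities built from $\theta'$.

The $\pi_k$ are independent, and the Kullback–Leibler divergence is bounded by the $\chi^2$-divergence. Hence the mutual informations satisfy
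$$\sum_kI(\pi_k;X)\le I(\theta;X)\le nE\|f_\theta-1\|_2^2\le n\varepsilon^2\le\varepsilon^2K\log L.$$
Fano's inequality yields
$$\bar p:=\frac1K\sum_kP(\pi_k'=\pi_k)\le\varepsilon^2+\frac{\log2}{\log L}.$$

*Separation.* If $\pi_k'\ne\pi_k$, the orthogonal projection of $S-S'$ onto $\mathcal E_{\pi_k}$ is $Q_k/K$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$E\|S-S'\|_2^2\ge K^{-2}\sum_kE\big[\|Q_k\|_2^2\mathbf 1(\pi_k'\ne\pi_k)\big]\ge\delta^2\Big(\frac1{64}-C\bar p^{1/2}\Big).$$
This is at least $\delta^2/128$ if $\ell_*$ is large enough and $\varepsilon$ is small enough.

The $Q_k$ are independent, and $S'$ is distributed as $S$. So Lemma 4 also gives
$$E\|S-S'\|_4^4\le16E\|S-ES\|_4^4\le48K^{-3}\sum_kE\|Q_k-EQ_k\|_4^4\le C\delta^4.$$
Hölder's inequality, applied on the product of $G$ and the probability space, shows that
$$E\|S-S'\|_1\ge\frac{(E\|S-S'\|_2^2)^{3/2}}{(E\|S-S'\|_4^4)^{1/2}}\ge c\delta.$$

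This $c$ does not depend on $\varepsilon$. In view of (4.3), we can therefore fix $\varepsilon$ so small that, with new absolute constants,
$$E\|g_\theta-g_{\theta'}\|_1\ge c\delta,\qquad E\|g_\theta-g_{\theta'}\|_1^2\le C\delta^2.$$
By the Paley–Zygmund inequality, $P(\|g_\theta-g_{\theta'}\|_1\ge2c'\delta)\ge2c'$ for an absolute $c'>0$. The pairs $(\tilde g,g_\theta)$ and $(\tilde g,g_{\theta'})$ have the same law. The triangle inequality thus gives $P(\|\tilde g-g_\theta\|_1\ge c'\delta)\ge c'$. The same bound then holds for at least one fixed $\theta$. □

PROOF OF PART (2) OF THEOREM 4. Suppose the supremum in the definition of $\rho_n^2$ exceeds $2\ell_*/n$. Choose $d$ whose term exceeds half of the supremum. Then $\ell_d\ge\ell_*$, the term is at least $\rho_n^2/4$, and Lemma 6 applies.

Otherwise $\rho_n^2\le(1+2\ell_*)/n$, and two densities suffice. Take a nontrivial $\pi$ and put $h=\operatorname{Re}\operatorname{tr}\pi/(2d_\pi)$. Then $|h|\le1/2$, $\int h=0$ and $h*h\ne0$. Consider the densities $1+th$ for $t=1$ and $t=1-1/(2\sqrt n)$. Their $\chi^2$-divergence is at most $1/(8n)$, so the laws of the two samples have total variation distance at most $1/4$. The convolutions $1+t^2h*h$ have $L_1$-distance at least $\|h*h\|_1/(2\sqrt n)$. Under one of the two densities, the error of $\tilde g$ is therefore at least half of this distance with probability at least $3/8$. □

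## 5. Densities that are not square-integrable

Here we prove Theorem 3. Let $q=p/(p-1)$, so that $q>2$ and the asserted rate is $n^{-1/q}$. Let $\mathcal P$ be the set of densities with $\|f\|_p\le R$. Constants may depend on $G$, $p$ and $R$.

PROOF OF THE UPPER BOUND. Let $\Pi$ be the set of $\pi$ with $d_\pi\le n^{q/2}$. From a countable $L_p$-dense subset of $\mathcal P$, choose $\tilde f$ to minimize $\max_{\pi\in\Pi}\|\pi(\tilde f)-\bar Y_\pi\|$ up to an error $n^{-1/2}$. For $\pi\in\Pi$ we then have
$$\|\pi(\tilde f-f)\|\le2\max_{\pi'\in\Pi}\|\bar Z_{\pi'}\|+n^{-1/2}.$$
By Lemma 2, the maximum has fourth moment at most $Cn^{-2}$.

For unit vectors $u$ and $w$, the function $\langle\pi(\cdot)u,w\rangle$ is bounded by one and has squared $L_2$-norm $1/d_\pi$. Its $L_q$-norm is therefore at most $d_\pi^{-1/q}$. By Hölder's inequality, $\|\pi(h)\|\le Rn^{-1/2}$ for $h\in\mathcal P$ and $\pi\notin\Pi$. Hence $\lambda=\sup_\pi\|\pi(\tilde f-f)\|$ satisfies $E\lambda\le Cn^{-1/2}$.

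Left and right convolution with $\tilde f-f$ have norm at most $\lambda$ on $L_2$ and at most $2$ on $L_1$. By the Riesz–Thorin theorem, they have norm at most $2\lambda^{2/q}$ on $L_p$. Since $\tilde f*\tilde f-g=(\tilde f-f)*\tilde f+f*(\tilde f-f)$, we obtain
$$E\|\tilde f*\tilde f-g\|_1\le4R\,E\lambda^{2/q}\le Cn^{-1/q}.\qquad\square$$

PROOF OF THE LOWER BOUND. Equip $G$ with a bi-invariant Riemannian metric, and let $\mu(r)$ be the measure of a ball of radius $r$. Choose $r$ with $\mu(4r)=1/(2n)$. Then $\mu(r)$ is of order $1/n$. A maximal $4r$-separated set has at least $2n$ points. So there are disjoint open balls $B_1,B_1',\dots,B_n,B_n'$ of radius $2r$.

Let $s$ be the uniform density on the ball of radius $r$ around the identity. It is a class function and thus commutes with all functions under convolution. Put $a=\min(1,R-1)/2$ and $\delta=a\mu(r)^{1/q}$. With independent uniform signs $\omega_j$, define
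$$h=a\sum_{j=1}^n\omega_j(\mathbf 1_{B_j}-\mathbf 1_{B_j'}),\qquad f=(1-\delta)(1+h)+\delta s.$$
Since $\|\delta s\|_p=a$, we have $f\in\mathcal P$. Moreover,
$$g=g_0+2\delta(1-\delta)\,s*h+(1-\delta)^2\,h*h,$$
where $g_0$ does not depend on the signs.

The product of the values of $h$ at the four points (4.2) has mean zero unless $y$ lies in a set $B_j\cup B_j'$ that contains one of the other three points. By pairwise independence, the set of such $(x,y,y')$ has measure at most $6\mu(2r)\le3/n$. Hence $E\|h*h\|_1\le(3/n)^{1/2}$.

On the ball of radius $r$ concentric with $B_j$ we have $s*h=a\omega_j$. Changing $\omega_j$ changes the law of one observation by at most $2a\mu(2r)\le a/n$ in total variation. So it changes the law of the sample by at most $1/2$. At each point of this ball, every estimator of $s*h$ therefore has Bayes absolute error at least $a/2$, as in Assouad's lemma.

Integrating over the $n$ balls, we find that every estimator of $g$ has Bayes $L_1$-risk at least
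$$a\delta(1-\delta)\,n\mu(r)-(3/n)^{1/2}.$$
Since $\delta$ is of order $n^{-1/q}$ and $q>2$, this is at least $cn^{-1/q}$ for all large $n$. □

## References

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34**, 1734–1838. arXiv:2201.05142.

Bröcker, T. and tom Dieck, T. (1985). *Representations of Compact Lie Groups.* Springer, New York.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete* **62**, 475–483.

Folland, G. B. (1995). *A Course in Abstract Harmonic Analysis.* CRC Press, Boca Raton.

Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

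Gowers, W. T. (2008). Quasirandom groups. *Combin. Probab. Comput.* **17**, 363–387.

Gowers, W. T. and Long, J. (2020). Partial associativity and rough approximate groups. *Geom. Funct. Anal.* **30**, 1583–1647.

Kim, P. T. (1998). Deconvolution density estimation on SO(N). *Ann. Statist.* **26**, 1083–1102.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* **39**, 2302–2329.

Liebeck, M. W. and Shalev, A. (2004). Fuchsian groups, coverings of Riemann surfaces, subgroup growth, random quotients and random walks. *J. Algebra* **276**, 552–601.

Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* **175**, 957–973.

Meshulam, R. and Wigderson, A. (2004). Expanders in group algebras. *Combinatorica* **24**, 659–680.

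Nickl, R. (2009). On convergence and convolutions of random signed measures. *J. Theoret. Probab.* **22**, 38–56.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.* **28**, 799–815.

Said, S., Lageman, C., Le Bihan, N. and Manton, J. H. (2010). Decompounding on compact Lie groups. *IEEE Trans. Inform. Theory* **56**, 2766–2777.

Schick, A. and Wefelmeyer, W. (2007). Root-n consistent density estimators of convolutions in weighted $L_1$-norms. *J. Statist. Plann. Inference* **137**, 1765–1774.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.
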